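# Global Minima of the 1-Laplacian Graph Energy: A Polynomial-Time Approximation Scheme on Every Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**—Clustering and pseudo-labelling with the graph 1-Laplacian rest on a non-convex problem: minimising the ratio between the total variation of a function and its norm. The schemes in use reach steady points, whose energy can be far above the global minimum. We show that this minimum can be approached to any fixed accuracy in polynomial time, on every weighted graph. Firstly, we give a deterministic polynomial-time approximation scheme whenever the denominator is an $\ell_q$ norm with $q>1$. This covers the ground state of the total variation ($q=2$) and the isoperimetric constants of every finite dimension. Secondly, we extend the result to the coupled multi-class energy of Aviles-Rivero et al., for any fixed number of labels. Thirdly, we locate the limits of these results: unless P = NP, there is no fully polynomial scheme for $q=2$, and a recent hardness theorem excludes every constant factor for $q=1$. The main tool is a family of averaging kernels, computed by linear programming, whose constants do not depend on the graph.

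**Index Terms**—Semi-Supervised Learning, Graph 1-Laplacian, Rayleigh Quotient, Global Optimisation, Sobolev Inequalities.

## 1 Introduction

When labels are scarce, a graph built on the unlabelled data supplies much of the information available to a classifier. Energy models extract it by looking for functions that vary little along the edges. Quadratic energies [2] are easy to minimise, but they blur the boundaries between classes. This has led to models based on the graph total variation, whose subdifferential is the 1-Laplacian [3]–[5].

Aviles-Rivero et al. [1] generate pseudo-labels for a deep network with such a model. Their basic object is the ratio $J(u)/H(u)$, where $J$ is the degree-normalised total variation and $H$ is a norm. Their multi-class energy is a sum of these ratios under coupling and label constraints. For a single ratio, they prove that their scheme decreases the energy and that a subsequence reaches a non-constant steady point.

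A steady point can be poor. Take the complete graph on an even number $n$ of nodes, with $H$ the Euclidean norm. Every balanced $\pm1$ vector is an eigenfunction of $J$, and hence steady. Its ratio exceeds that of a centred singleton by the factor $n/(2\sqrt{n-1})$.

Global guarantees have seemed out of reach because, for $H=\ell_1$, the problem contains sparsest cut. That problem is now known to be NP-hard to approximate within any constant [9]. *We show that this obstruction disappears as soon as the exponent of the norm exceeds one.*

**Contributions.**

- We give a polynomial-time approximation scheme (PTAS) for the 1-Laplacian ratio, with no assumption on the graph.
  - For each fixed $q>1$, we find a cut whose ratio is within $1+\varepsilon$ of the global minimum. For $q=2$ and input length $N$, the time is $N^{O(1/\varepsilon^2)}$ (Theorem 2).
  - The same algorithm is a PTAS for the isoperimetric constant of any finite dimension. It is also a PTAS for the Cheeger cut of graphs with a power-law isoperimetric profile (Theorem 2).
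  - We obtain a $(1+\varepsilon)$-approximation of the labelled multi-class model of [1], and of its variant with orthogonality constraints (Theorem 3).
- We prove that the exact problem for $q=2$ is strongly NP-hard, so the time cannot be polynomial in $1/\varepsilon$ unless P = NP (Theorem 4).

## 2 Related Work

**Ratio Minimisation.** The inverse power method [3], multi-class total variation clustering [4] and Rayleigh quotient flows [1], [5] are local methods. Their analyses establish descent properties and convergence to critical points; see the survey [7] and the recent dual method [8]. The global minimiser for $H=\ell_2$ is the *ground state* of nonlinear spectral theory [6]. We know of no earlier constant-factor approximation of it on general graphs.

**Approximation of Sparse Cuts.** Sparsest cut can be approximated within $O(\log n)$ by multicommodity flows [10], and within $O(\sqrt{\log n})$ by semidefinite programming [11]. General reductions of cut problems to trees also lose a logarithmic factor [12].

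The closest work is that of Arora, Ge and Sinop [13]. They find a $(1+\varepsilon)$-approximate sparsest cut in time $2^{O(k)}\mathrm{poly}(n)$, provided that sets of at most $2n/k$ nodes expand more than the optimum by a factor $C_\varepsilon\sqrt{\log n\log k}$. One of their algorithms enumerates approximate solutions and repairs them by a flow computation [14]. We follow that outline. Their condition, however, forces $k$ to grow with $n$. Under the power law of Theorem 2(b) with $q\le2$, it yields only a superpolynomial time bound.

**Sobolev Inequalities and Comparison to our Work.** The isoperimetric dimension of a graph was studied by Chung and Yau [15]. Cohen, DeVore, Petrushev and Xu [16] showed that a planar function whose total variation is comparable to its $L^2$ norm must correlate with a single wavelet. Ledoux [17] derived such inequalities from pseudo-Poincaré estimates for the heat kernel; see [18] for recent work in this direction on graphs. Those estimates require geometric hypotheses.

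Our new step is a converse: the Sobolev inequality alone produces suitable kernels (Proposition 2). Its proof applies a differential inequality in the manner of Nash [19] to an optimal multicommodity flow. Potentials that measure the spreading of commodities also appear in [20]. We then use Ledoux's truncation argument (Proposition 3) and Maurey's sampling lemma [21], whose algorithmic use is known from, for example, [22].

## 3 Preliminaries

We consider a connected graph on a set $\mathcal N$ of $n\ge2$ nodes, with rational weights $w_{ij}=w_{ji}\ge0$ and degrees $d_i=\sum_jw_{ij}$. Loops are allowed and affect only the degrees. We write $N$ for the bit length of the input. Products and quotients of vectors are taken entrywise. Define

$$\mathrm{TV}(f)=\sum_{i<j}w_{ij}|f_i-f_j|,\qquad J(u)=\mathrm{TV}(u/d),\qquad \mathrm{cut}(A)=\mathrm{TV}(\mathbf 1_A).$$

The ordinary $\ell_q$ norm and scalar product are $|u|_q$ and $u\cdot v$. For a positive probability measure $\mu$ on $\mathcal N$, their weighted versions are $\|f\|_q$ and $\langle f,g\rangle$. Unless stated otherwise, $q>1$ is a fixed rational number and $\varepsilon\in(0,1)$. We put

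$$r=\frac q{q-1},\qquad \gamma=\frac{\max(2,q)}{q-1}.$$

Implicit constants depend only on $q$.

**Problem Statement.** The binary problem of [1], with $H=\ell_q$, is

$$\lambda_q=\min\Big\{\frac{J(u)}{|u|_q}:\ u\ne0,\ u\cdot d=0\Big\}.\tag{1}$$

We also consider the isoperimetric constants

$$h_q=\min_{\emptyset\ne A\subsetneq\mathcal N}\frac{\mathrm{cut}(A)}{\min(\mu(A),\mu(A^c))^{1/q}}.\tag{2}$$

Thus $h_1$ is the Cheeger constant, and $h_q$ is the isoperimetric constant of dimension $r$.

For the multi-class problem, let $\mathcal N^1,\dots,\mathcal N^L$ be disjoint non-empty sets of labelled nodes, with $L\ge2$. Their union $\mathcal L$ has $m$ nodes. Given a margin $\omega>0$, let $\mathcal C$ be the set of matrices $\mathbf u=[u^1,\dots,u^L]$ such that, for every $l$,

$$u^l\cdot d=0,\qquad u^l\ge\omega\ \text{on }\mathcal N^l,\qquad u^l\le-\omega\ \text{on }\mathcal L\setminus\mathcal N^l,$$

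and such that $\sum_lu^l=0$ outside $\mathcal L$. The model of [1], with $H=\ell_2$, is

$$\min\Big\{\sum_{l=1}^L\frac{J(u^l)}{|u^l|_2}:\ \mathbf u\in\mathcal C,\ |\mathbf u|_2=1\Big\},\tag{3}$$

where $|\mathbf u|_2$ is the Frobenius norm. We assume that it is feasible. An alternative, set aside in [1] because it is non-convex, couples the functions by orthogonality (see also [23]). For $L<n$ it reads

$$\min\Big\{\sum_{l=1}^LJ(u^l):\ \mathbf u^\top\mathbf u=I,\ u^l\cdot d=0\ \text{for all }l\Big\}.\tag{4}$$

**Level Sets.** Let $Y$ be a linear hyperplane not containing the constant function $\mathbf 1$. We write $f_A$ for the unique function in $Y$ that differs from $\mathbf 1_A$ by a constant.

**Proposition 1.** *If $0\ne f\in Y$, then $f/\mathrm{TV}(f)$ is a convex combination of the functions $f_A/\mathrm{cut}(A)$, where $A$ ranges over the non-trivial upper level sets of $f$.*

*Proof.* Integrating over $\min f<t<\max f$ gives $f=\int f_{\{f>t\}}\,dt$ and $\mathrm{TV}(f)=\int\mathrm{cut}(\{f>t\})\,dt$. ∎

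In particular, the minimum over $Y$ of the ratio of $\mathrm{TV}$ to any norm is attained at some $f_A$.

**Grounded Energies.** Add a node $0$, called the ground, at which all functions vanish. A *grounded energy* has the form

$$E(f)=\sum_{e=(i,j)}c_e|f_i-f_j|,\qquad c_e>0,$$

where $e$ ranges over the arbitrarily oriented edges of a connected graph on $\mathcal N\cup\{0\}$. An example is $a\,\mathrm{TV}(f)+\sum_i\kappa_i|f_i|$ with positive coefficients. We say that $E$ satisfies the *Sobolev inequality* if

$$\|f\|_q\le E(f)\qquad\text{for all }f\in\mathbb R^{\mathcal N}.\tag{S}$$

## 4 Reaching the Global Minimum of the 1-Laplacian Graph Energy

This section has four parts: i) averaging kernels, ii) a small net of subgradients, iii) the binary problem and iv) the multi-class problem.

*Core Idea.* Local schemes replace the denominator by a subgradient at the current iterate. A subgradient at the global minimiser would reduce the whole problem to one convex program. It is enough to know this subgradient up to a small error in the norm dual to the energy. We show that, in this weak norm, all subgradients are covered by polynomially many explicit candidates. The only hypothesis is (S), which the definition of the minimum supplies on every graph.

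### 4.1 Averaging Kernels

A *kernel* is a function $p:\mathcal N^2\to[0,\infty)$ with

$$\sum_x\mu_xp(a,x)\le1\quad\text{for all }a,\qquad\sum_a\mu_ap(a,x)\le1\quad\text{for all }x.$$

The operator $Pf(a)=\langle p(a,\cdot),f\rangle$ is then a contraction of both $L^1(\mu)$ and $L^\infty(\mu)$. We say that $p$ has *congestion at most $T$* if there are numbers $z_e^a$ such that

$$\mu_a\big(f_a-Pf(a)\big)=\sum_{e=(i,j)}z_e^a(f_i-f_j)\quad\text{for all }a,f,\qquad\sum_a|z_e^a|\le Tc_e\quad\text{for all }e.\tag{5}$$

In words, source $a$ starts with mass $\mu_a$. The flow $z^a$ delivers mass $\mu_a\mu_xp(a,x)$ to each node $x$, and the remainder to the ground. Taking absolute values and summing over $a$ gives

$$\|f-Pf\|_1\le T\,E(f).\tag{6}$$

**Proposition 2.** *Under (S), for every $s>0$ there is a kernel $p\le1/s$ of congestion at most $4rs^{1/r}$.*

*Proof.* Let $\mathcal K_T$ be the set of kernels of congestion at most $T$. It is compact, and it contains the identity kernel $p(a,x)=\delta_{ax}/\mu_a$. Fix $k\ge2$ and define

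$$\Psi(p)=\sum_{a,x}\mu_a\mu_xp(a,x)^k,\qquad F(T)=\min_{p\in\mathcal K_T}\Psi(p),\qquad\beta=\frac1{r(k-1)}.$$

The function $F$ is non-increasing. It is convex, since the constraints are jointly convex in $(T,p,z)$. We claim that its right derivative satisfies

$$F'_+(T)\le-\tfrac k4F(T)^{1+\beta}.\tag{7}$$

Let $p$ attain $F(T)$. Set $p(a,0)=0$ and, for each edge $e=(i,j)$,

$$\ell_e=\max_a\big|p(a,i)^{k-1}-p(a,j)^{k-1}\big|.$$

We first perturb $p$. For each edge with $\ell_e>0$, name its endpoints and choose $a$ so that $p(a,i)^{k-1}-p(a,j)^{k-1}=\ell_e$. Move mass $\tau c_e/2$ of source $a$ from $i$ to $j$.

Call a node $j\ne0$ *full* if $\sum_b\mu_bp(b,j)=1$. If $j$ is full, then $\sum_b\mu_bp(b,j)\ge\sum_b\mu_bp(b,i)$. Since $p(a,j)<p(a,i)$, some source $b$ has $p(b,j)>p(b,i)$. In this case, also move mass $\tau c_e/2$ of source $b$ from $j$ to $i$.

Perform these moves on all edges together. Mass is removed only from positive entries, no source gains mass, and the load of a full node does not increase. Each edge carries at most $\tau c_e$ additional flow. Hence the new kernel lies in $\mathcal K_{T+\tau}$ for small $\tau>0$.

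The derivative of $\Psi$ with respect to the mass of source $a$ at $x$ is $kp(a,x)^{k-1}$. The return moves therefore also decrease $\Psi$ to first order, and

$$F'_+(T)\le-\frac k2\sum_ec_e\ell_e.\tag{8}$$

We next bound this sum from below. For $x,y\ge0$ and $k\ge2$, we have $|x^k-y^k|\le(x+y)|x^{k-1}-y^{k-1}|$. Writing $p_a=p(a,\cdot)$, we obtain

$$\sum_a\mu_aE(p_a^k)\le\sum_{e=(i,j)}c_e\ell_e\sum_a\mu_a\big(p(a,i)+p(a,j)\big)\le2\sum_ec_e\ell_e.\tag{9}$$

The measure $p_a\,d\mu$ has mass at most one. Hölder's inequality for this measure gives

$$\int p_a^k\,d\mu\le\Big(\int p_a^{kq}\,d\mu\Big)^{\frac{k-1}{kq-1}}.$$

Since $\frac{kq-1}{q(k-1)}=1+\beta$, inequality (S) yields

$$E(p_a^k)\ge\|p_a^k\|_q\ge\Big(\int p_a^k\,d\mu\Big)^{1+\beta}.$$

By Jensen's inequality, the left side of (9) is at least $F(T)^{1+\beta}$. Together with (8), this proves (7).

While $F>0$, inequality (7) gives $(F^{-\beta})'\ge\beta k/4\ge1/(4r)$ almost everywhere. A convex function is locally Lipschitz on $(0,\infty)$, so integration gives

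$$F(T)\le(4r/T)^{r(k-1)}.$$

At $T=4rs^{1/r}$, the minimising kernel therefore satisfies $p(a,x)\le(\mu_a\mu_x)^{-1/k}s^{-(k-1)/k}$. This value of $T$ does not depend on $k$. We conclude by letting $k\to\infty$ in the compact set $\mathcal K_T$. ∎

### 4.2 A Small Net of Subgradients

For each integer power of two $s\in(\mu_{\min}/2,1)$, compute a kernel $p_s\le1/s$ of least congestion. By (5), this is a linear program of polynomial size. Choose a rational $\sigma_s\in[s^{1/q}/2,\,s^{1/q}]$, and define the *dictionary*

$$\mathcal D=\{\pm\sigma_s\,p_s(a,\cdot):\ a\in\mathcal N,\ s\text{ as above}\}.$$

It has $O(n\log(2/\mu_{\min}))$ elements. Each has $L^r(\mu)$ norm at most one, because $\int p_s(a,\cdot)^r\,d\mu\le s^{1-r}$. The same dictionary serves for every positive multiple of $E$. Put

$$b(f)=\max_{\psi\in\mathcal D}\langle\psi,f\rangle.$$

**Proposition 3.** *There is a constant $C_q\ge1$, depending only on $q$, such that (S) implies*

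$$\|f\|_q^q\le C_q\,E(f)\,b(f)^{q-1}\qquad\text{for all }f.\tag{10}$$

*Proof.* We follow Ledoux [17], with our kernels in place of the heat kernel.

At the smallest scale of the dictionary, $s\le\mu_{\min}$. The least congestion is then zero, and $P_s$ is the identity. Let $P_s$ also be the identity for all smaller powers of two. For powers of two $s\ge1$ let $P_s=0$, and note that $\|f\|_1\le\|f\|_q\le E(f)$. By Proposition 2 and (6), every power of two $s$ now satisfies, for all $f$,

$$\|f-P_sf\|_1\le4rs^{1/r}E(f),\qquad|P_sf|\le2b(f)\,s^{-1/q}.$$

Fix $f\ne0$, so that $b=b(f)>0$. Fix $c\ge4$ with $(q-1)c^{q-1}\ge q5^q$. For $t>0$, let $s$ be the least power of two with $2bs^{-1/q}\le t$. Then $s^{1/r}\le2(2b/t)^{q-1}$. Define

$$f_t=\mathrm{sign}(f)\min\big((|f|-t)_+,\,ct\big),\qquad g_t=|f|\,\mathbf 1_{\{|f|>ct\}}.$$

We have $|f-f_t|\le t+g_t$. Hence, wherever $|f|\ge5t$,

$$4t\le|f_t|\le|f_t-P_sf_t|+|P_sf|+P_s|f-f_t|\le|f_t-P_sf_t|+2t+P_sg_t.$$

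Integrating over this set gives

$$2t\,\mu\{|f|\ge5t\}\le8r(2b/t)^{q-1}E(f_t)+\|g_t\|_1.\tag{11}$$

The map taking the value of $f$ to that of $f_t$ fixes $0$. Its derivative at $y$ is $\mathbf 1_{\{t<|y|<(c+1)t\}}$. Therefore $\int_0^\infty E(f_t)\,dt/t=\log(c+1)E(f)$. Multiplying (11) by $t^{q-2}$ and integrating in $t$ yields

$$\frac{2\|f\|_q^q}{q5^q}\le8r(2b)^{q-1}\log(c+1)\,E(f)+\frac{\|f\|_q^q}{(q-1)c^{q-1}}.$$

By the choice of $c$, the last term is at most half of the left side. ∎

This already gives a constant-factor algorithm.

**Proposition 4.** *Let $E$ be any grounded energy, and let $\sigma=\min_{f\ne0}E(f)/\|f\|_q$. One linear program per element of $\mathcal D$ suffices to find $f\ne0$ with $E(f)\le C_q^{r-1}\sigma\|f\|_q$.*

*Proof.* For each non-zero $\psi\in\mathcal D$, minimise $E(f)$ subject to $\langle\psi,f\rangle=1$. Every feasible point has $\|f\|_q\ge1$.

Let $f_*$ have unit norm and energy $\sigma$. The energy $E/\sigma$ satisfies (S), so (10) gives a $\psi$ with $\langle\psi,f_*\rangle\ge C_q^{-(r-1)}$. The program for this $\psi$ has value at most $C_q^{r-1}\sigma$. ∎

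To reach arbitrary accuracy, we combine a bounded number of dictionary elements.

**Proposition 5.** *Assume (S) and let $\eta\in(0,1)$. There is an explicit set $\mathcal G$ of $|\mathcal D|^{O(\eta^{-\gamma})}$ functions with the following property. For every $g$ with $\|g\|_r\le1$, some $\tilde g\in\mathcal G$ satisfies*

$$|\langle g-\tilde g,f\rangle|\le\eta\,E(f)\qquad\text{for all }f.$$

*Proof.* Let $B$ be the unit ball of $L^r(\mu)$, and let $Z=\{g:\langle g,f\rangle\le E(f)\text{ for all }f\}$. These symmetric convex bodies have support functions $\|\cdot\|_q$ and $E$. By (S), $B\subset Z$.

For $t\in(0,1)$, put $\rho_t=\lceil(C_q/t)^{r-1}\rceil$. Inequality (10) and Young's inequality give

$$\|f\|_q\le\big(tE(f)\big)^{1/q}\big(\rho_tb(f)\big)^{1/r}\le tE(f)+\rho_tb(f).$$

Comparing support functions, we find $B\subset tZ+\rho_t\,\mathrm{conv}(\mathcal D)$.

Maurey's lemma [21] states that, for $\mathcal D\subset B$, every point of $\mathrm{conv}(\mathcal D)$ is within $L^r$ distance $O(k^{-1/\max(2,q)})$ of an average of $k$ elements of $\mathcal D$, with repetitions allowed. The constant depends only on $r$. We can thus choose $k_t=O(t^{-\gamma})$ so that this distance is at most $1/(2\rho_t)$. Let $\mathcal M_t$ consist of all averages of $k_t$ elements, multiplied by $\rho_t$. Then

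$$B\subset\mathcal M_t+tZ+\tfrac12B.\tag{12}$$

Put $t_j=(\eta/4)(3/2)^j$, and let $j_0$ be the first index with $t_{j_0}\ge1$. Apply (12) successively with $t_0,\dots,t_{j_0-1}$, and finish with $B\subset t_{j_0}Z$. This gives

$$B\subset\sum_{j<j_0}2^{-j}\mathcal M_{t_j}+\Big(\sum_{j\le j_0}2^{-j}t_j\Big)Z.$$

The coefficient of $Z$ is at most $\eta$. We take $\mathcal G$ to be the first Minkowski sum. Its size is at most $|\mathcal D|^{\sum_jk_{t_j}}$, and $\sum_jk_{t_j}=O(\eta^{-\gamma})$. ∎

### 4.3 The Approximation Scheme

The unit ball of the total variation can have exponentially many vertices. The next theorem says that polynomially many of them suffice, simultaneously for all denominators dominated by the $L^q$ norm. To *guess* a quantity means to try every candidate value.

**Theorem 1.** *Let $\mu$ and a hyperplane $Y\not\ni\mathbf 1$ be given by rational data, and let $\lambda=\min_{0\ne f\in Y}\mathrm{TV}(f)/\|f\|_q$. In deterministic time $N^{O(\varepsilon^{-\gamma})}$ one can compute a family $\mathcal A$ of cuts such that every seminorm $H\le\|\cdot\|_q$ on $Y$ satisfies*

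$$\max_{A\in\mathcal A}\frac{H(f_A)}{\mathrm{cut}(A)}\ \ge\ \max_{0\ne f\in Y}\frac{H(f)}{\mathrm{TV}(f)}-\frac\varepsilon\lambda.$$

*Proof.* Guess a power of two $\Lambda$ with $\Lambda\le\lambda<2\Lambda$. By Proposition 1, $|\log\lambda|$ is polynomially bounded in $N$, so there are polynomially many candidates. Define

$$E(f)=\tfrac2\Lambda\mathrm{TV}(f)+\|f\|_1.$$

This energy satisfies (S). Indeed, choose a constant $c$ with $f-c\in Y$. Then $|c|\le\|f\|_1+\|f-c\|_q$, so

$$\|f\|_q\le2\|f-c\|_q+\|f\|_1\le E(f).$$

On the polytope $\mathcal P=\{f\in Y:\mathrm{TV}(f)\le\Lambda\}$ we have $\|f\|_q\le1$, and hence $E(f)\le3$.

Build $\mathcal G$ with $\eta=\varepsilon/12$. For each $\tilde g\in\mathcal G$, maximise $\langle\tilde g,\cdot\rangle$ over $\mathcal P$ by linear programming. By Proposition 1, thresholding gives a maximiser of the form $\Lambda f_A/\mathrm{cut}(A)$. (If the maximum is zero, every cut will do.) Add $A$ to $\mathcal A$. All the programs have rational data of polynomial size.

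Now fix $H$, and let $f_*$ maximise it over $\mathcal P$. By the Hahn–Banach theorem there is $g$ with $\|g\|_r\le1$ such that $\langle g,\cdot\rangle\le H$ on $Y$, with equality at $f_*$. Let $\tilde g$ approximate $g$ as in Proposition 5, and let $\hat f$ be the maximiser found for $\tilde g$. Then

$$H(\hat f)\ge\langle g,\hat f\rangle\ge\langle\tilde g,\hat f\rangle-3\eta\ge\langle\tilde g,f_*\rangle-3\eta\ge H(f_*)-6\eta.$$

Divide by $\Lambda$, and note that $6\eta/\Lambda\le\varepsilon/\lambda$. ∎

**Theorem 2.** *Fix a rational $q>1$.*

*(a) On every graph, a $(1+\varepsilon)$-approximate solution of (1) can be found in deterministic time $N^{O(\varepsilon^{-\gamma})}$. The solution has the form $u=df_A$ for a cut $A$. The same time suffices for (2), for any rational $\mu$.*

*(b) Given $K$ with $h_1\le Kh_q$, a $(1+\varepsilon)$-approximate Cheeger cut can be found in time $N^{O((K/\varepsilon)^\gamma)}$.*

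*Proof.* In each case we apply Theorem 1 with an accuracy $\varepsilon'$. We evaluate the objective on $\mathcal A$ to relative precision $\varepsilon'$ and return the best cut.

For (1), take $Y=\{f:\sum_id_i^2f_i=0\}$. Choose a rational probability measure $\mu$ and a number $M$ with $d_i^q\le M\mu_i\le2d_i^q$. The norm $H(f)=M^{-1/q}|df|_q$ lies between $\frac12\|f\|_q$ and $\|f\|_q$. Hence $\max H/\mathrm{TV}\ge1/(2\lambda)$, and the relative error in Theorem 1 is at most $2\varepsilon'$. It suffices to take $\varepsilon'=\varepsilon/20$.

For (2) and for (b), let $Y$ consist of the functions of $\mu$-mean zero. Then $\|f_A\|_q^q\le2\min(\mu(A),\mu(A^c))$, so Proposition 1 gives $\lambda\ge h_q/2$.

Let $\theta=1/q$ or $\theta=1$, respectively. Let $S$ attain $h_{1/\theta}$, with $\pi=\mu(S)\le1/2$. Define

$$H(f)=\frac{\pi^\theta}2\left|\frac1\pi\int_Sf\,d\mu-\frac1{1-\pi}\int_{S^c}f\,d\mu\right|.$$

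Hölder's inequality gives $H\le\|\cdot\|_q$. Both averages of $\mathbf 1_A$ lie in $[0,\min(1,\mu(A)/\pi)]$, and $H(f_A)=H(f_{A^c})$. Therefore

$$2H(f_A)\le\min(\mu(A),\mu(A^c))^\theta,$$

with equality for $A=S$. Some $A\in\mathcal A$ thus satisfies

$$\frac{\min(\mu(A),\mu(A^c))^\theta}{\mathrm{cut}(A)}\ge\frac1{h_{1/\theta}}-\frac{4\varepsilon'}{h_q}.$$

Take $\varepsilon'=\varepsilon/20$ for (2), and $\varepsilon'=\varepsilon/(20K)$ for (b). ∎

The binary scheme of [1] never increases the ratio [1, Prop. 2]. If it is started from the output of Theorem 2(a), all its iterates and limit points are within $1+\varepsilon$ of the global minimum.

### 4.4 Multi-Class Energies and Label Priors

We now take $q=2$. With $\mu_i=d_i^2/|d|_2^2$, the map $u\mapsto|d|_2\,u/d$ is an isometry from $\ell_2$ onto $L^2(\mu)$. It turns $aJ(u)+\sum_x\kappa_x|u(x)|$ into a grounded energy, so we may apply Propositions 4 and 5 directly to $u$.

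In this subsection we count arithmetic operations over the reals and exact solutions of convex programs. Each program is an explicit linear, second-order cone or semidefinite program of polynomial size.

There is a new difficulty. The optimum of (3) may be much larger than $\lambda_2$, so (S) need not hold at the relevant scale. We resolve it by a dichotomy.

**Proposition 6.** *Given $\Lambda>0$ and an integer $k\ge2$, one can find, using $k\cdot\mathrm{poly}(N)$ linear programs, one of the following:*

1. *a $k$-dimensional subspace $W$ on which $J(u)\le\Lambda|u|_2$;*
2. *a grounded energy $E$ with $|u|_2\le E(u)\le2C_2k^2\big(J(u)/\Lambda+|u|_2\big)$ for all $u$.*

*Proof.* Start with $v_1=d/|d|_2$, for which $J(v_1)=0$. Given unit vectors $v_1,\dots,v_j$ with $j<k$, define

$$E_j(u)=2k\Big(\frac{J(u)}\Lambda+\sum_{i\le j}\sum_x|v_i(x)u(x)|\Big).$$

Proposition 4 gives a unit vector $v$ that minimises $E_j$ on the unit sphere within a factor $C_2$.

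If $E_j(v)>1$, then $E=C_2E_j$ satisfies the lower bound in alternative 2. The upper bound follows from the Cauchy–Schwarz inequality.

Otherwise set $v_{j+1}=v$. Then $J(v)\le\Lambda/(2k)$ and $|v_i\cdot v|\le1/(2k)$ for $i\le j$. If we reach $k$ vectors, their Gram matrix has all eigenvalues at least $1/2$. Every $u=\sum_i\alpha_iv_i$ then satisfies

$$J(u)\le\frac\Lambda{2k}|\alpha|_1\le\frac{\Lambda}{2k}\sqrt{2k}\,|u|_2\le\Lambda|u|_2,$$

which is alternative 1. ∎

In the second alternative we have a net. In the first, we can solve a convex relaxation and restore the missing norm with functions from $W$, at almost no cost in energy.

**Theorem 3.** *On every graph, a feasible $(1+\varepsilon)$-approximate solution of (3) can be found with $N^{\mathrm{poly}(m/\varepsilon)}$ operations and convex programs. For (4), $N^{\mathrm{poly}(L/\varepsilon)}$ suffice.*

*Proof.* Let $\mathbf u_*$ be optimal, with value $\mathrm{OPT}\in[L\lambda_2,L\sqrt n]$. Guess a power of two $\Theta$ with $\mathrm{OPT}\le\Theta<2\,\mathrm{OPT}$. We return the best feasible output over all guesses, so it suffices to analyse the correct ones.

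*Problem (3).* We have $t\mathcal C\subset\mathcal C$ for $t\ge1$, and the objective is invariant under scaling. We may therefore replace $|\mathbf u|_2=1$ by $|\mathbf u|_2\le1$.

Put $\delta=\varepsilon/(10L)$. Since $|u_*^l|_2\in[\omega,1]$, we can guess numbers $a_l$ from a geometric grid with $a_l\le|u_*^l|_2\le(1+\delta)a_l$. Then

$$\sum_lJ(u_*^l)/a_l\le(1+\delta)\,\mathrm{OPT}.\tag{13}$$

Apply Proposition 6 with $\Lambda=\delta\Theta$ and $k=m+1+2L$.

*Suppose alternative 1 holds.* Let $Q$ be the orthogonal projector onto

$$Y_0=\{u:\ u=0\text{ on }\mathcal L,\ u\cdot d=0\}.$$

The space $Y_0^\perp$ has dimension at most $m+1$. From a grid of $(O(\sqrt m/\delta))^{m+1}$ points in it, guess $z_l$ with $|z_l-(I-Q)u_*^l|_2\le\delta a_l$.

Minimise $\sum_lJ(v^l)/a_l$ over $\mathbf v\in\mathcal C$ and symmetric $L\times L$ matrices $\Gamma$, subject to the convex constraints

$$\Gamma\succeq\mathbf v^\top Q\mathbf v,\qquad\Gamma\mathbf 1=0,\qquad\mathrm{tr}\,\Gamma+|(I-Q)\mathbf v|_2^2\le1,$$

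$$\Gamma_{ll}+2z_l\cdot v^l-|z_l|_2^2\ge(1-\delta^2)a_l^2\qquad\text{for all }l.$$

For every $\mathbf v\in\mathcal C$, the vector $\mathbf v\mathbf 1$ is supported on $\mathcal L$, so $Q\mathbf v\mathbf 1=0$. We also have

$$2z_l\cdot v^l-|z_l|_2^2=|(I-Q)v^l|_2^2-|(I-Q)v^l-z_l|_2^2.\tag{14}$$

These two facts show that $(\mathbf u_*,\mathbf u_*^\top Q\mathbf u_*)$ is feasible.

Let $(\mathbf v,\Gamma)$ be optimal, and put $\Delta=\Gamma-\mathbf v^\top Q\mathbf v$. Then $\Delta\succeq0$ and $\Delta\mathbf 1=0$. The space $W\cap Y_0\cap\{v^1,\dots,v^L\}^\perp$ has dimension at least $L$. Choose a matrix $\Phi$ with $L$ orthonormal columns in it, and output

$$\mathbf u=\mathbf v+\Phi\Delta^{1/2}.$$

The added columns lie in $Y_0$ and sum to zero, so $\mathbf u\in\mathcal C$. By orthogonality,

$$|u^l|_2^2=|v^l|_2^2+\Delta_{ll}=\Gamma_{ll}+|(I-Q)v^l|_2^2.$$

Thus $|\mathbf u|_2\le1$, and (14) gives $|u^l|_2\ge(1-\delta)a_l$. The added columns also lie in $W$, so

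$$J(u^l)\le J(v^l)+\Lambda\sqrt{\Delta_{ll}}\le J(v^l)+\delta\Theta|u^l|_2.$$

By (13), the objective is at most $\big(\frac{1+\delta}{1-\delta}+2L\delta\big)\mathrm{OPT}\le(1+\varepsilon)\mathrm{OPT}$.

*Suppose alternative 2 holds.* The convex set

$$B_l=\{u:\ |u|_2\le2a_l,\ J(u)\le2\Theta a_l\}$$

contains $u_*^l$, and $E\le8C_2k^2a_l/\delta$ on it. Build $\mathcal G$ with $\eta=\delta^2/(8C_2k^2)$. Guess $g_l\in\mathcal G$ approximating the unit vector $u_*^l/|u_*^l|_2$. As linear functionals, the two differ by at most $\delta a_l$ on $B_l$.

Minimise $\sum_lJ(u^l)/a_l$ subject to

$$\mathbf u\in\mathcal C,\qquad|\mathbf u|_2\le1,\qquad u^l\in B_l,\qquad g_l\cdot u^l\ge(1-\delta)a_l.$$

The point $\mathbf u_*$ is feasible, and every feasible point has $|u^l|_2\ge(1-2\delta)a_l$. By (13), the output has objective at most $\frac{1+\delta}{1-2\delta}\mathrm{OPT}\le(1+\varepsilon)\mathrm{OPT}$. There are $N^{O(L/\eta^2)}$ choices of the $g_l$. Since $L\le m$, this is within the stated bound.

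*Problem (4).* Apply Proposition 6 with $k=L+1$ and $\Lambda=\Theta/(2L)$. Alternative 1 is impossible: $L$ orthonormal vectors in $W\cap d^\perp$ would have value at most $\Theta/2<\mathrm{OPT}$. Hence we obtain an energy $E$ that is $O(L^3)$ on the set $\{u:|u|_2\le1,\ J(u)\le\Theta\}$.

Put $\delta=(\varepsilon/(8L))^2$. Using Proposition 5, guess $g_l$ that differs from $u_*^l$, as a functional, by at most $\delta$ on this set. Let $u^l$ minimise $J(u)$ subject to

$$u\cdot d=0,\qquad|u|_2\le1,\qquad g_l\cdot u\ge1-\delta.$$

Since $u_*^l$ is feasible, $J(u^l)\le J(u_*^l)\le\Theta$. It follows that $u_*^l\cdot u^l\ge1-2\delta$, and so $|u^l-u_*^l|_2\le2\sqrt\delta$.

Let $G=\mathbf u^\top\mathbf u$. The absolute row sums of $G-I$ are at most $4L\sqrt\delta=\varepsilon/2$. By the binomial series, those of $G^{-1/2}$ are at most $(1-\varepsilon/2)^{-1/2}\le1+\varepsilon$. The matrix $\mathbf uG^{-1/2}$ is feasible for (4). By the triangle inequality for $J$, its value is at most $(1+\varepsilon)\mathrm{OPT}$. ∎

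## 5 Hardness Results & Discussion

This section shows that two features of Theorem 2 are necessary: the superpolynomial dependence on $1/\varepsilon$, and the condition $q>1$. We use two known results.

- Computing the minimum bisection width of a 3-regular graph is NP-hard [24].
- For every fixed $C>1$, it is NP-hard to approximate $\min_A\mathrm{cut}(A)/(|A||A^c|)$ within $C$ on graphs with non-negative rational weights [9]. This recent preprint is used only in part (b) below.

**Theorem 4.**

*(a) Computing $\lambda_2$ is NP-hard, even on loopless graphs with polynomially bounded integer weights. Unless P = NP, no algorithm approximates it within $1+\varepsilon$ in time $\mathrm{poly}(N,1/\varepsilon)$.*

*(b) Approximating $\lambda_1$ within any constant factor is NP-hard.*

*Proof.* (a) Let $G_0$ be a 3-regular graph on $k\ge4$ nodes, with bisection width $b_0\le3k/2$. Put $\alpha=64k^4$. Add four nodes $x,x',y,y'$ and two heavy edges $xx'$ and $yy'$ of weight $2k\alpha$. Join every node of $G_0$ to both $x$ and $y$ with weight $\alpha$.

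Each original node has squared degree $\nu=(2\alpha+3)^2\in[4\alpha^2,9\alpha^2]$. The sum of all squared degrees is $M=26k^2\alpha^2+k\nu$. Hence

$$\frac1{8k^2}\le\frac\nu M\le\frac1{2k^2}.$$

Write $\pi_A=\sum_{i\in A}d_i^2/M$. By Proposition 1,

$$\frac{\sqrt M}2\lambda_2=\min_A\tilde R(A),\qquad\tilde R(A)=\frac{\mathrm{cut}(A)}{\sqrt{4\pi_A(1-\pi_A)}}.$$

Up to complementation there are four kinds of cut. Below, $S$ is a set of nodes of $G_0$.

1. If $A$ cuts a heavy edge, then $\tilde R(A)\ge2k\alpha$.
2. If $A=S\ne\emptyset$, then $\mathrm{cut}(A)\ge2\alpha|S|$ and $4\pi_A\le2|S|/k^2$. Thus $\tilde R(A)\ge\sqrt2\,k\alpha$.
3. If $A=\{x,x'\}\cup S$ with $|S|\ne k/2$, then $\mathrm{cut}(A)\ge k\alpha$ and $|\pi_A-\frac12|\ge\nu/M$. Thus $\tilde R(A)\ge k\alpha(1+2\nu^2/M^2)\ge k\alpha+2k$.
4. If $A=\{x,x'\}\cup S$ with $|S|=k/2$, then $\tilde R(A)=k\alpha+\mathrm{cut}_{G_0}(S)$.

The minimum is therefore $64k^5+b_0$. Approximating $\lambda_2$ to relative accuracy $1/(200k^5)$ determines the integer $b_0$.

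(b) Given a connected instance of sparsest cut, add loops so that all degrees equal a common value $d_0$. Proposition 1 gives

$$\lambda_1=\frac n{2d_0}\min_A\frac{\mathrm{cut}(A)}{|A||A^c|}.$$

The claim follows from [9]. ∎

**Why is $q=1$ Different?** For $q>1$, the definition of $h_q$ forces a set of measure $s\le1/2$ to have expansion at least $h_qs^{-1/r}$. Spreading mass at scale $s$ then costs congestion of order $s^{1/r}$. These costs form a geometric series over the scales, which explains the factor $r$ in Proposition 2. At $q=1$ every scale can cost the same amount, and the number of scales grows with the graph.

**Overall Remarks.** The exponents in Theorems 2 and 3 are large, so these are results on complexity and not practical algorithms. Proposition 4 is much cheaper, but gives only a constant factor. Theorem 3 treats (3) for a fixed number of labels, and it counts convex programs as solved exactly. Theorem 2 holds in the ordinary bit model. Finally, all guarantees concern the energy: whether its minimiser gives accurate pseudo-labels depends on the graph and on the choice of model.

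## 6 Conclusion

We have shown that the 1-Laplacian ratio with an $\ell_q$ denominator admits a polynomial-time approximation scheme on every graph, for each fixed $q>1$. Together with [9], this places the threshold of approximability exactly at $q=1$. The method extends to the labelled multi-class energy of [1] and to orthogonality constraints. Two questions remain open: whether the running time can be reduced to $c(\varepsilon)\,\mathrm{poly}(N)$, and whether (3) admits an approximation scheme when the number of labels is unbounded.
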